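# The local price of shape constraints in kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a density estimator in $d$ dimensions can be made monotone, convex or log-concave without losing the pointwise accuracy of a kernel estimator. The true density has the shape in question. On a small ball of fixed radius around the point of estimation, it is bounded away from zero and has Hölder smoothness $p\ge2$ with a sufficiently large constant. For error bounds which hold with probability $1-1/n$, uniformly over such densities and points, the minimax rate is $(\log n/n)^{p/(2p+d)}$. Among estimators which have the shape themselves, it is shown to be $(\log n/n)^{\min\{p/(2p+d),\,2/(d+3)\}}$. In this sense a correct shape constraint costs a power of $n$ exactly when $d\ge2$ and $p>2d/(d-1)$. The rate is attained by a correction which turns any bounded pilot estimator into a density of the required shape. For $p>2$, the convex and log-concave corrections of a suitably undersmoothed kernel estimator are asymptotically normal where the curvature is strictly positive.

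Key words: Convexity, local smoothness, log-concavity, minimax rates, monotonicity, nonparametric density estimation

## Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $A\subseteq\mathbb R^d$. For a compactly supported kernel $K$ and a bandwidth $h$, the estimator

$$\hat f(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)\tag{1}$$

uses only the data near $x$. If $f$ has $p$ derivatives near $x$, a kernel of high enough order attains the optimal rate $n^{-p/(2p+d)}$ of Stone (1980), however rough $f$ is elsewhere. Suppose now that $f$ is known to be monotone, convex or log-concave, and that the estimate must be a density of the same kind. Such densities often have kinks or jumps somewhere, and the constraint ties together values at distant points. It is therefore not clear that the local accuracy of (1) can be kept.

The existing theory suggests that nothing is lost. For $d=1$, Birke (2008) rearranges the kernel estimator, its derivative or its logarithmic derivative. She obtains the limit law of (1) for a fixed density which is smooth on the whole interval and satisfies the constraint strictly. Regression results of this type are due to Mammen (1991), Dette, Neumeyer and Pilz (2006) and Birke and Dette (2007). Cumings-Menon (2017) gives a multivariate limit theorem under strict concavity assumptions. Further limit laws for rearrangements are found in Anevski and Fougères (2019) and, for a flat density, in Dette, Kroll and Volgushev (2026).

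In any dimension, monotone rearrangement does not increase global $L_q$-errors (Chernozhukov, Fernández-Val and Galichon, 2009), and the greatest convex minorant does not increase the global supremum error (Chen et al., 2021). These bounds include the regions where $f$ is rough, so they do not give the faster rate where it is smooth. The lower bounds of Seregin and Wellner (2010) and Kim and Samworth (2016) hold whether or not the estimator has the shape, and so do not measure the cost of requiring it. A logarithmic conflict between global and pointwise optimality, without shape constraints, was found by Cai, Low and Zhao (2007).

The present paper determines this cost. Let $\mathcal F$ be one of the following classes:

- $\mathcal F_I$, the densities on $A=(0,1)^d$ which are nondecreasing in each coordinate;
- $\mathcal F_C$, the convex densities on $A=(0,1)^d$;
- $\mathcal F_{lc}$, the log-concave densities on $A=\mathbb R^d$.

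An estimator with values in $\mathcal F$ is called *proper*. For $p\ge2$ and a closed ball $B(x,r)\subset A$, let $\mathcal F(x;p,L,r)$ consist of those $f\in\mathcal F$ which, on this ball, are at least $1/L$ and have Hölder norm of order $p$ at most $L$. The latter means that the derivatives up to order $\lfloor p\rfloor$ are continuous and bounded by $L$ and, for noninteger $p$, that those of highest order are Hölder continuous with exponent $p-\lfloor p\rfloor$ and constant $L$. The accuracy of an estimator $\tilde f$ is measured by

$$\mathcal R_n(\tilde f)=\inf\Big\{\varepsilon>0:\ \sup_x\ \sup_{f\in\mathcal F(x;p,L,r)}\mathbb P_f\big(|\tilde f(x)-f(x)|>\varepsilon\big)\le\frac1n\Big\}.$$

The main result, Theorem 5, states that for all three classes, small $r$ and large $L$,

$$\inf_{\tilde f}\mathcal R_n(\tilde f)\asymp\Big(\frac{\log n}n\Big)^{\frac p{2p+d}},\qquad
\inf_{\tilde f\text{ proper}}\mathcal R_n(\tilde f)\asymp\Big(\frac{\log n}n\Big)^{\min\{\frac p{2p+d},\,\frac2{d+3}\}}.\tag{2}$$

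On the line the constraint is thus free for every $p\ge2$. For $d\ge2$ every proper method saturates, whether it uses rearrangement, projection or likelihood. In the plane no amount of local smoothness improves on the exponent $2/5$, and for $d\ge4$ there is a loss already at $p=3$. This is a minimax statement. The least favourable densities depend on $n$ and are almost flat along a line.

The exponent has a geometric explanation. A smooth function can violate the constraint by an amount $\varepsilon$ inside a tube of width $\sqrt\varepsilon$ and satisfy it everywhere else. The violation can be repaired in different sections of the tube, each time at the expense of smoothness there. The data cannot locate the repair if $n\varepsilon^{2+(d-1)/2}$ is bounded, but a proper estimator has to choose.

Section 1 introduces a confidence set and an extrapolation inequality along tubes. In Section 2 these are used to correct an arbitrary pilot estimator, with a local error bound for each of the three shapes and a normal limit in the convex and log-concave cases. Section 3 contains the lower bounds and the proof of (2). Computational cost is not studied.

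## 1 Confidence sets and tubes

The corrections use one side of a confidence band. Bands which combine a shape constraint with empirical probabilities or local averages are due to Hengartner and Stark (1995), Dümbgen (2003), Walther et al. (2022) and, in several dimensions, Datta, Mukherjee and Sen (2024). We take this idea from them. What is needed here, however, is not the width of the band but its position relative to the tangent plane at a distant point.

Write $P_g$ for the distribution with density $g$, $P_n$ for the empirical distribution, and $\langle g\rangle_T$ for the mean of a function $g$ over a set $T$. A *box* is a rectangular parallelepiped of any orientation. The shatter coefficients $s(n)$ of the boxes grow polynomially. By the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), with probability at least $1-2\alpha$ all boxes $T$ satisfy

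$$|P_n(T)-P_f(T)|\le2\sqrt{\max\{P_n(T),P_f(T)\}\,\log(4s(2n)/\alpha)/n}.$$

Hence there is a constant $c_d$ such that, with $\gamma=c_d(\log n/n)^{1/2}$, the event

$$\Omega_n=\Big\{\sup_T\big|\sqrt{P_n(T)}-\sqrt{P_f(T)}\big|\le\gamma\Big\}$$

has probability at least $1-n^{-2}$ for every $f$. Define

$$\mathcal C_n=\Big\{g\in\mathcal F:\ \sup_T\big|\sqrt{P_n(T)}-\sqrt{P_g(T)}\big|<2\gamma\Big\}.$$

On $\Omega_n$ the true density $f\in\mathcal F$ belongs to $\mathcal C_n$. Moreover, for all $g\in\mathcal C_n$ and all boxes $T$,

$$\big|\sqrt{P_g(T)}-\sqrt{P_f(T)}\big|\le3\gamma,\qquad|P_g(T)-P_f(T)|\le6\gamma\sqrt{P_f(T)}+9\gamma^2.\tag{3}$$

Put

$$w=\gamma^{2/(d+3)},\qquad\delta=w^2\asymp(\log n/n)^{2/(d+3)}.$$

Up to the end of Section 2.3, the radius $r\in(0,1/2)$ is fixed. All bounds refer to a density $f\in\mathcal F(x;2,L,r)$, a sample in $\Omega_n$ and $n\ge n_0$. The positive constants $c,C,n_0$ depend only on $d,L,r$ and may change from line to line. In particular we assume $\sqrt d\,w\le r/16$, so that $\gamma\le\delta$.

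A *tube* is a box

$$T=\{x+te+z:\ t_0\le t\le t_1,\ z\in Z\},$$

where $e$ is a unit vector and $Z$ is a centred cube in $e^\perp$ with side between $w$ and $2w$. Its length is $t_1-t_0$. For $d=1$ a tube is an interval. A tube $T\subset B(x,r)$ has $P_f(T)\le Cw^{d-1}$. Since $\gamma=w^{(d+3)/2}$, (3) gives

$$|P_g(T)-P_f(T)|\le C\delta w^{d-1}\qquad(g\in\mathcal C_n).\tag{4}$$

Means over tubes whose length is bounded below are therefore known up to $C\delta$.

**Lemma 1** *Let $\psi,\varphi:A\to(-\infty,\infty]$ be convex, and finite on $B(x,r/4)$. On this ball let $\psi$ be twice continuously differentiable with $\kappa I\le\nabla^2\psi\le CI$, where $\kappa\ge0$. Suppose that $|\langle\varphi-\psi\rangle_T|\le C\delta$ for all tubes $T\subset B(x,r/4)$ of length at least $r/32$. Then the tangent plane $\ell$ of $\psi$ at $x$ satisfies*

$$\varphi(y)\ge\ell(y)+(c\kappa-C\delta)|y-x|\qquad\text{for all }y\in A\text{ with }|y-x|\ge r/4.$$

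**Proof.** Write $y=x+Re$ with $|e|=1$ and $R\ge r/4$. Put $\rho=r/16$ and $\lambda=2\rho/R\le1/2$. Let $T$ be a tube with direction $e$, range $0\le t\le\rho$ and side $2w$. Then $T'=(1-\lambda)T+\lambda y$ is a tube with range $2\rho\le t\le(3-\lambda)\rho$. The hypothesis applies to both tubes.

Let $G=\psi-\ell\ge0$. Convexity of $\varphi-\ell$ yields

$$\lambda(\varphi-\ell)(y)\ge\langle\varphi-\ell\rangle_{T'}-(1-\lambda)\langle\varphi-\ell\rangle_T\ge\langle G\rangle_{T'}-\langle G\rangle_T-C\delta.$$

The derivative of $t\mapsto G(x+te)$ is at least $\kappa t$ on $[0,3\rho]$, so this function is nondecreasing there. Jensen's inequality in $z$ gives $\langle G\rangle_{T'}\ge G(x+2\rho e)$. A Taylor expansion in $z$, whose linear term has mean zero, gives $\langle G\rangle_T\le G(x+\rho e)+Cw^2$. Hence

$$\lambda(\varphi-\ell)(y)\ge\tfrac32\kappa\rho^2-C\delta,$$

and the assertion follows on dividing by $\lambda=2\rho/R$. $\square$

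No smoothness at $y$ is needed in this lemma.

## 2 Shape constrained estimators

Let $\hat f$ be any estimator whose realizations are bounded measurable functions. It may use the same sample as $\mathcal C_n$. We replace it by its positive part, which increases no error. Its local error is

$$\Delta=\sup_{y\in B(x,r/2)}|\hat f(y)-f(y)|.$$

Partition $A$ into cubes $Q$ of side $1/\lceil4\sqrt d/r\rceil$, called *cells*. A cell is *near* if it meets $B(x,r/4)$. Near cells are contained in $B(x,r/2)$.

Each correction clips the pilot at an envelope of $\mathcal C_n$, shifts it on each cell to control its mass, takes a hull, and finally restores total mass one. The constructions use $r$, but not $x$, $p$ or $L$. Whenever a step is undefined, for instance because $\mathcal C_n$ is empty, the output is a fixed element of $\mathcal F$. Since $\mathcal C_n$ is relatively $L_1$-open, the extrema over $\mathcal C_n$ below can be taken within a countable dense subset of $\mathcal F$ and are measurable.

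### 2.1 Monotone density estimators

Extend $g\in\mathcal F_I$ by zero. It is then monotone on $(-\infty,1)^d$. For $w<1/2$ and $U$ uniform on $[-1,1]^d$, put

$$Sg(y)=\mathbb E\,g\big(y\wedge(1-2w)+wU\big),\qquad y\in A,$$

where the minimum is taken in each coordinate. The function $Sg$ is nonnegative and monotone. Define

$$\underline f=\inf_{g\in\mathcal C_n}Sg,\qquad m_Q=\sup_{g\in\mathcal C_n}\int_QSg,\qquad v=\max(\hat f-a_Q,\underline f)\ \text{ on }Q,\tag{5}$$

where $a_Q$ is the smallest nonnegative number for which $\int_Qv\le m_Q$. It exists because the integral is continuous in the shift and the shift $\sup\hat f$ is admissible. Let

$$u(y)=\operatorname{ess\,inf}\{v(y'):\ y'\in A,\ y'\ge y\},\qquad M=\int_Au.$$

Then $u$ is monotone and nonnegative, and $u\le v$ at the Lebesgue points of $v$. The function $f_*(y)=2r^{-2}(y_1-1+r)_+$ is a monotone and convex density on $A$. Hence

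$$\hat f_I=\frac u{\max(M,1)}+(1-M)_+\,f_*\tag{6}$$

belongs to $\mathcal F_I$.

**Theorem 1** *Let $f\in\mathcal F_I(x;2,L,r)$ and $n\ge n_0$. On $\Omega_n$,*

$$|\hat f_I(x)-f(x)|\le2\Delta+C\delta.$$

**Proof.** We first show that $M\le1+C\gamma$. Let $Y$ be uniform on $A$ and independent of $U$, and put $W=Y\wedge(1-2w)+wU$. Then $W_i\le1-w$, and for $0\le t\le1-w$,

$$\mathbb P(W_i>t)\le\mathbb P(Y_i>t-wU_i)\le\mathbb E(1-t+wU_i)=1-t.$$

The independent coordinates of $W$ are thus stochastically smaller than those of $Y$. It follows that $\int_ASf=\mathbb Ef(W)\le1$.

Next, $\int_QSg=\int g(y)\prod_i\omega_i(y_i)\,dy$, where $Q=\prod_iQ_i$ and

$$\omega_i(s)=(2w)^{-1}\operatorname{vol}\{t\in Q_i:\ |t\wedge(1-2w)-s|\le w\}.$$

Splitting $Q_i$ at $1-2w$ writes $\omega_i$ as a sum of two unimodal functions with values in $[0,1]$. So $\prod_i\omega_i$ is a mixture of indicators of boxes, with total weight at most $2^d$. By (3), $m_Q\le\int_QSf+C\gamma$, and therefore $M\le\sum_Qm_Q\le1+C\gamma$. Since $B(x,r)\subset A$ implies $f_*(x)=0$, we obtain

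$$|\hat f_I(x)-f(x)|\le|u(x)-f(x)|+C\gamma.\tag{7}$$

On $B(x,r/2)$ the truncation in $S$ is inactive, and Taylor's formula gives $|Sf-f|\le C\delta$. On a near cell we thus have $\max(\hat f-\Delta-C\delta,\underline f)\le Sf$, so $a_Q\le\Delta+C\delta$. Consequently

$$f-2\Delta-C\delta\le v\le f+\Delta+C\delta\qquad\text{on }B(x,r/4).$$

This gives $u(x)\le f(x)+\Delta+C\delta$. It also gives $v(y)\ge f(x)-2\Delta-C\delta$ for all $y\ge x$ in this ball.

If $y\ge x$ lies outside the ball, then $y\ge x+\rho e_j$ for some coordinate vector $e_j$, where $\rho=r/(4\sqrt d)$. For $g\in\mathcal C_n$,

$$Sg(y)\ge\frac1\rho\int_0^\rho Sg(x+te_j)\,dt\ge\frac1\rho\int_0^\rho Sf(x+te_j)\,dt-C\delta\ge f(x)-C\delta.$$

The middle inequality follows from (4), because conditionally on $U_j$ each average is a mean over a tube of length $\rho$. Hence $v(y)\ge\underline f(y)\ge f(x)-C\delta$. Altogether $u(x)\ge f(x)-2\Delta-C\delta$, and (7) completes the proof. $\square$

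### 2.2 Convex density estimators

For $\mathcal F_C$, define $\underline f$, $m_Q$ and $v$ by (5) with $g$ in place of $Sg$. Let $u$ be the supremum of all affine functions which lie below $v$ almost everywhere. It is convex and nonnegative. Its value at any point is at most the mean of $v$ over each small ball around that point, so $u$ is finite and $u\le v$ almost everywhere. Formula (6) now defines an estimator $\hat f_C\in\mathcal F_C$.

**Theorem 2** *Let $f\in\mathcal F_C(x;2,L,r)$ and $n\ge n_0$. On $\Omega_n$,*

$$|\hat f_C(x)-f(x)|\le2\Delta+C\delta.$$

*If $\nabla^2f\ge C\delta I$ on $B(x,r)$, the bound improves to $2\Delta+C\gamma$.*

**Proof.** By (3), $M\le\sum_Qm_Q\le1+C\gamma$, so (7) holds for $\hat f_C$. On a near cell $\max(\hat f-\Delta,\underline f)\le f$, and hence $a_Q\le\Delta$. Thus

$$f-2\Delta\le v\le f+\Delta\qquad\text{on }B(x,r/4),$$

which gives $u(x)\le f(x)+\Delta$.

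Let $\ell$ be the tangent plane of $f$ at $x$, and let $\nabla^2f\ge\kappa I$ on $B(x,r)$ with $\kappa\ge0$. By (4), Lemma 1 applies to $\psi=f$ and to every $\varphi\in\mathcal C_n$. Therefore

$$v(y)\ge\underline f(y)\ge\ell(y)+(c\kappa-C\delta)|y-x|\qquad(|y-x|\ge r/4).\tag{8}$$

Since $f\ge\ell$ and $A$ has diameter $\sqrt d$, the affine function $\ell-2\Delta-\sqrt d\,(C\delta-c\kappa)_+$ lies below $v$ on all of $A$. It therefore lies below $u$. Evaluating it at $x$ proves both assertions. $\square$

### 2.3 Log-concave density estimators

For $\mathcal F_{lc}$ the inequalities are reversed. Using the version of each $g$ which vanishes outside the interior of its support, put

$$\overline f=\sup_{g\in\mathcal C_n}g,\qquad m_Q=\inf_{g\in\mathcal C_n}P_g(Q),\qquad v=\min(\hat f+a_Q,\overline f)\ \text{ on }Q.$$

Here $a_Q$ is the smallest nonnegative number for which $\int_Qv\ge m_Q$. It exists because log-concave densities are bounded. Let

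$$u=\inf\{\exp\ell:\ \ell\text{ affine},\ \exp\ell\ge v\text{ a.e.}\},\qquad M=\int u.$$

Then $u$ is log-concave and $u\ge v$ almost everywhere. Excess mass is removed by cutting off a half-space, since dividing by $M$ would spread it over all points. Thus

$$\hat f_{lc}(y)=\begin{cases}u(y)/M,&0<M\le1,\\ u(y)\,1\{y_1\le\tau\},&1<M<\infty,\end{cases}$$

where $\tau$ is chosen to give integral one. In both cases $\hat f_{lc}\in\mathcal F_{lc}$.

**Theorem 3** *Let $f\in\mathcal F_{lc}(x;2,L,r)$ and $n\ge n_0$. On $\Omega_n$,*

$$|\hat f_{lc}(x)-f(x)|\le C(\Delta+\delta).$$

*If $-\nabla^2\log f\ge C\delta I$ on $B(x,r)$, the bound improves to $C(\Delta+\gamma)$.*

The proof needs two lemmas. The first transfers (4) to the logarithmic scale.

**Lemma 2** *There are constants $c_1,C_1>0$, depending only on $d,L,r$, such that every $g\in\mathcal C_n$ satisfies*

*(a) $g\ge1/(2L)$ on $B(x,r/2)$, and $g(y)\le C_1\exp(-c_1|y-x|)$ on $\mathbb R^d$;*

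*(b) $|\langle\log g-\log f\rangle_T|\le C\delta$ for all tubes $T\subset B(x,r/4)$ of length at least $r/32$.*

**Proof.** (a) By (3), the mean of $g$ over any cube of diameter $r/4$ in $B(x,r)$ exceeds $1/(2L)$. So the convex set $\{g\ge1/(2L)\}$ meets every such cube. If it missed a point of $B(x,r/2)$, it would miss an open half-space with that point on its boundary. Such a half-space contains one of the cubes, which proves the lower bound.

For any $y$, log-concavity now gives $g\ge\sqrt{g(y)/(2L)}$ on $B((x+y)/2,r/4)$. As $g$ is a density, $g(y)\le C$. The convex set $\{g\ge1/(6L)\}$ has volume at most $6L$ and contains $B(x,r/2)$. It therefore lies in an open ball around $x$ of radius $R_0=R_0(d,L,r)$. Concavity along rays gives $\log g(y)\le\log g(x)-|y-x|/R_0$ outside that ball, and the upper bound follows.

(b) The concave function $\log g$ is bounded on $B(x,r/2)$. Hence $g$ is Lipschitz on $B(x,3r/8)$ with constant $C$. Applying (3) to a cube of side $w$ centred at $y\in B(x,r/4)$ gives

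$$|g(y)-f(y)|\le Cw+C\gamma w^{-d/2}+9\gamma^2w^{-d}\le Cw.$$

At $y=x+te+z\in T$ we therefore have, uniformly,

$$\log g(y)-\log f(y)=\frac{g(y)-f(y)}{f(x+te)}+O(w^2).$$

Let $J(s)=(P_g-P_f)(T\cap\{t\le s\})$. By (4), $|J|\le C\delta w^{d-1}$. The integral of the fraction over $T$ equals $\int_{t_0}^{t_1}f(x+te)^{-1}\,dJ(t)$. Integration by parts bounds its modulus by $C\sup|J|$. Since $\operatorname{vol}(T)\ge cw^{d-1}$, the assertion follows. $\square$

The tail bound will be used in the following way. Suppose that $0\le q\le\overline f$ and $q(y)\le\exp(\ell(y)+\eta|y-x|)$ for all $y$, where $\ell$ is affine and $0\le\eta<c_1$. Writing $q=q^\theta q^{1-\theta}$ and applying (a) to the first factor gives

$$q\le C_1^\theta\exp\big((1-\theta)\ell\big),\qquad\theta=\eta/c_1.\tag{9}$$

The second lemma shows that the last step of the construction has almost no effect at $x$.

**Lemma 3** *We have $1-C\gamma\le M<\infty$ and $\int_{\{y_1\le x_1\}}u<1$. Consequently*

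$$u(x)\le\hat f_{lc}(x)\le(1+C\gamma)u(x).$$

**Proof.** The first part of (3) gives $m_Q\ge P_f(Q)-6\gamma\sqrt{P_f(Q)}$. Lemma 2(a), applied to $f$, gives $\sum_Q\sqrt{P_f(Q)}\le C$. Hence $M\ge\sum_Qm_Q\ge1-C\gamma$.

Let $H$ be the infimum of all functions $\exp\ell\ge\overline f$ with $\ell$ affine. Then $f\le H$ almost everywhere and $u\le H\le C_1\exp(-c_1|\cdot-x|)$, so $M<\infty$. Moreover

$$\int_{\{y_1\le x_1\}}u\le\int H-\int_{\{y_1>x_1\}}f\le\int H-c.$$

It thus suffices to show that $\int H\le1+o(1)$, uniformly in $x$, $f$ and the sample in $\Omega_n$. Since $H$ does not involve the cells, we may translate and take $x=0$.

Consider arbitrary $n_k\to\infty$, densities $f_k\in\mathcal F_{lc}(0;2,L,r)$ and samples in $\Omega_{n_k}$, with corresponding functions $H_k$. By Lemma 2(a) we can pass to a subsequence along which $P_{f_k}$ converges weakly to an absolutely continuous law. A weak limit of log-concave laws is log-concave, and if it is absolutely continuous it has a log-concave density (Borell, 1974). Let $f_\infty$ be the upper semicontinuous version of this density. The distribution functions converge uniformly. Together with (3), this shows that $P_g(D)-P_{f_\infty}(D)\to0$, uniformly over $g\in\mathcal C_{n_k}$ and axis-parallel cubes $D$.

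Fix an affine function $\ell\ge\log f_\infty$ and $0<\varepsilon<\min(1,c_1)$. Put $\beta=\log(2L)+|\ell(0)|$ and $R=(1+\beta)/\varepsilon$, and fix an axis-parallel cube $D\subset B(0,r/2)$. For fixed $\lambda\in(0,1)$, uniformly in $|y|\le R$ and $g\in\mathcal C_{n_k}$,

$$g(y)^{1-\lambda}(2L)^{-\lambda}\le\langle g\rangle_{(1-\lambda)y+\lambda D}\le\exp\big(\ell(y)+\lambda|\nabla\ell|(R+r)\big)+o(1).$$

Taking first $\lambda$ small and then $k$ large, we get $\log g-\ell\le\varepsilon$ on $B(0,R)$. The function $\log g-\ell$ is concave and at least $-\beta$ at the origin. Along rays we obtain

$$\log g(y)-\ell(y)\le\varepsilon+(1+\beta)|y|/R=\varepsilon+\varepsilon|y|\qquad(y\in\mathbb R^d).$$

By (9) with $q=\overline f$, eventually $H_k\le C_1^\theta\exp((1-\theta)(\ell+\varepsilon))$, where $\theta=\varepsilon/c_1$. Letting $\varepsilon\to0$ and taking the infimum over $\ell$ yields $\limsup_kH_k\le f_\infty$ pointwise. The $H_k$ have a common integrable majorant, so Fatou's lemma gives $\limsup_k\int H_k\le1$. As the original sequences were arbitrary, the uniform bound follows.

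Finally, if $M>1$ then $\tau>x_1$, so $\hat f_{lc}(x)=u(x)$. If $M\le1$ then $1\le1/M\le1+C\gamma$. $\square$

**Proof of Theorem 3.** On a near cell $\min(\hat f+\Delta,\overline f)\ge f$, so $a_Q\le\Delta$. Let $\ell$ be the tangent plane of $\psi=-\log f$ at $x$. On $B(x,r/4)$,

$$f-\Delta\le v\le f+2\Delta\le(1+2L\Delta)\exp(-\ell).$$

In particular $u(x)\ge f(x)-\Delta$.

Let $\nabla^2\psi\ge\kappa I$ on $B(x,r)$ with $\kappa\ge0$. By Lemma 2, Lemma 1 applies to $\varphi=-\log g$ for every $g\in\mathcal C_n$. Hence

$$v(y)\le\overline f(y)\le\exp\big(-\ell(y)-(c\kappa-C\delta)|y-x|\big)\qquad(|y-x|\ge r/4).\tag{10}$$

With $\eta=(C\delta-c\kappa)_+$ we thus have $v(y)\le(1+2L\Delta)\exp(-\ell(y)+\eta|y-x|)$ for all $y$. Now (9) gives

$$u(x)\le(1+2L\Delta)\,f(x)\,(C_1L)^{\eta/c_1}\le f(x)+C(\Delta+\eta).$$

Both assertions follow from Lemma 3. $\square$

**Remark 1** The event $\Omega_n$ depends neither on $x$ nor on the pilot. Theorems 1–3 therefore hold simultaneously at all points satisfying their assumptions. If the local error $\Delta$ of the pilot adapts to unknown smoothness, the corrected estimator does so too, down to the level $\delta$.

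### 2.4 Kernel estimators as pilots

Write $\hat f_{\mathcal F}$ for $\hat f_I$, $\hat f_C$ or $\hat f_{lc}$, computed from the pilot (1). Let $K$ be compactly supported and three times continuously differentiable, with $\int K\pi=\pi(0)$ for all polynomials $\pi$ of degree less than $p$. Constants may now also depend on $p$ and $K$.

Let $f\in\mathcal F(x;p,L,r)$, $h\to0$ and $nh^d\ge\log n$. The bias of (1) on $B(x,r/2)$ is at most $Ch^p$. Bernstein's inequality on a grid of polynomial size gives the usual bound for the stochastic part. With probability at least $1-n^{-2}$, all partial derivatives of order $j\le2$ satisfy

$$\sup_{B(x,r/2)}|\partial^j(\hat f-\mathbb E\hat f)|\le Ch^{-j}\Big(\frac{\log n}{nh^d}\Big)^{1/2}.\tag{11}$$

Combining the case $j=0$ with Theorems 1–3 gives the following.

**Corollary 1** *Let $p\ge2$, $f\in\mathcal F(x;p,L,r)$ and $h=(\log n/n)^{1/(2p+d)}$. For $n\ge n_0$, with probability at least $1-2n^{-2}$,*

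$$|\hat f(x)-f(x)|\le Ch^p\qquad\text{and}\qquad|\hat f_{\mathcal F}(x)-f(x)|\le C(h^p+\delta).$$

Under strictly positive curvature the limit law is preserved as well. This is a counterpart of the limit theorems of Birke (2008) in any dimension, with smoothness required only near $x$.

**Corollary 2** *Let $\mathcal F$ be $\mathcal F_C$ or $\mathcal F_{lc}$, let $p>2$, and fix $f\in\mathcal F(x;p,L,r)$. Assume that the Hessian of $f$, respectively of $-\log f$, is positive definite on $B(x,r)$. If $nh^{d+4}/\log n\to\infty$ and $nh^{d+2p}\to0$, then*

$$\sqrt{nh^d}\,\big(\hat f_{\mathcal F}(x)-f(x)\big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\ f(x)\int K^2\Big).$$

**Proof.** Put $s=\gamma^{2/(d+4)}$. By (11) and the bandwidth conditions, $\Delta=o_P(s^2)$, and $\hat f\to f$ in probability in $C^2(B(x,r/2))$. The statements below hold with probability tending to one.

Let $b$ be smooth and supported in the unit ball, with $b(0)=1$ and $\int b=0$. For a small fixed $\alpha>0$ and all $y\in B(x,r/2)$, the functions

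$$g=f\pm\alpha s^2b\big((\cdot-y)/s\big)$$

belong to $\mathcal F$, because they differ from $f$ only inside $B(x,r)$ and by $O(\alpha)$ in $C^2$. For every box $T$,

$$\big|\sqrt{P_g(T)}-\sqrt{P_f(T)}\big|\le\|\sqrt g-\sqrt f\|_2\le C\alpha s^{2+d/2}<\gamma,$$

so $g\in\mathcal C_n$. Hence $\underline f\le f-\alpha s^2$, respectively $\overline f\ge f+\alpha s^2$, on $B(x,r/2)$.

On near cells $a_Q\le\Delta=o_P(s^2)$. The clipping is therefore inactive there, and $v=\hat f-a_Q$, respectively $v=\hat f+a_Q$. If $a_Q>0$, minimality gives $\int_Qv=m_Q$. Consequently

$$a_Q\operatorname{vol}(Q)\le\Big|\int_Q(\hat f-f)\Big|+|P_f(Q)-m_Q|=O_P(h^p+\gamma),$$

because $\int_Q\hat f$ is a mean of independent, uniformly bounded variables with bias $O(h^p)$. Let $a$ be the largest $a_Q$ over the near cells.

In the convex case $\hat f$ is convex on $B(x,r/2)$. Its tangent plane $\hat\ell$ at $x$ satisfies $\hat\ell-a\le v$ on $B(x,r/4)$. Outside this ball, $|\hat\ell(y)-\ell(y)|\le o_P(1)|y-x|$, and (8) with a fixed $\kappa>0$ gives $\hat\ell\le v$. As $v\le\hat f$ near $x$, we obtain

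$$\hat f(x)-a\le u(x)\le\hat f(x).$$

In the log-concave case let $\hat\ell$ be the tangent plane of $-\log\hat f$. The same argument with (10) gives $v\le(1+Ca)\exp(-\hat\ell)$ everywhere, and hence

$$\hat f(x)\le u(x)\le(1+Ca)\hat f(x).$$

In both cases the final normalization changes $u(x)$ by $O_P(\gamma)$. Thus $\hat f_{\mathcal F}(x)-\hat f(x)=O_P(h^p+\gamma)=o_P((nh^d)^{-1/2})$. The assertion follows from the central limit theorem for (1). $\square$

## 3 Lower bounds

We now show that for $d\ge2$ no proper estimator avoids the term $\delta$. The probabilistic tool is the standard two-point inequality (Tsybakov, 2009, Theorem 2.2). For every event $\mathcal A$,

$$\mathbb P_{f_0}(\mathcal A)+\mathbb P_{f_1}(\mathcal A^c)\ge\tfrac12\exp\big(-n\,\mathrm{KL}(f_0,f_1)\big),\tag{12}$$

where the Kullback–Leibler divergence satisfies $\mathrm{KL}(f_0,f_1)\le\int(f_0-f_1)^2/f_1$.

**Theorem 4** *Let $d\ge2$, let $\mathcal F$ be any of the three classes, and let $x$ and $x^\pm=x\pm\rho e_1$ belong to $A$, where $\rho>0$. There are $c,r_0>0$, and for each $p\ge2$ a number $L_0$, with the following property. If $r\le r_0$, $L\ge L_0$ and $0<s\le cn$, then every proper estimator satisfies*

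$$\max_{y\in\{x^-,x,x^+\}}\ \sup_{f\in\mathcal F(y;p,L,r)}\mathbb P_f\Big(|\tilde f(y)-f(y)|\ge c\,(s/n)^{2/(d+3)}\Big)\ge\frac{e^{-s}}6.$$

**Proof.** Constants in this proof may depend on $d$, $x$ and $\rho$. Let $D=A$ for $\mathcal F_I$ and $\mathcal F_C$. For $\mathcal F_{lc}$ let $D$ be a bounded open cube containing the three points. Use coordinates $y=x+(\rho t,z)$ with $z\in\mathbb R^{d-1}$, and choose $R$ such that $|t|\le R$ and $|z|\le R$ on $D$.

*A base function which is flat on the axis.* For $\mathcal F_I$ put

$$\Psi(t,z)=t|z|^2+(2R^2+1)\sum_iz_i.$$

Then $\partial_t\Psi=|z|^2$ and $\partial_{z_i}\Psi\ge1$ on $D$. For the other two classes put

$$\Psi(t,z)=|z|^2/q(t),\qquad q(t)=2R^2-t^2.$$

Its second derivative in direction $(\xi,\zeta)\in\mathbb R\times\mathbb R^{d-1}$ is

$$\frac2q\Big|\zeta-\frac{q'}q\,\xi z\Big|^2+\frac2{q^2}|z|^2\xi^2\ \ge\ c\big(|\zeta|^2+|z|^2\xi^2\big)\qquad\text{on }D.\tag{13}$$

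In all cases $\Psi(t,0)=0$.

*Two perturbations.* Take smooth functions $\phi$ and $\chi$ with values in $[0,1]$. Let $\phi(t)=1$ for $|t|\le1/3$ and $\phi(t)=0$ for $|t|\ge2/3$. Let $\chi(z)=1$ for $|z|\le1$ and $\chi(z)=0$ for $|z|\ge2$. For $\sigma\in(0,1)$ and $\varepsilon=\varepsilon_0\sigma^2$ define

$$\psi_1=\Psi+\varepsilon\,\phi(t)\big(1-\chi(z/\sigma)\big),\qquad\psi_0=\psi_1+\varepsilon\,\chi(z/\sigma).$$

For $|z|\le\sigma$ both differences $\psi_j-\Psi$ are constant. For $|z|\ge\sigma$ their second derivatives in direction $(\xi,\zeta)$ are bounded in modulus by

$$C\varepsilon\big(\xi^2+|\zeta|^2/\sigma^2\big)\le C\varepsilon_0\big(|z|^2\xi^2+|\zeta|^2\big).$$

In the same region their first derivatives in $t$ and $z_i$ are bounded by $C\varepsilon_0|z|^2$ and $C\varepsilon_0$, respectively. Fix $\varepsilon_0\in(0,1)$ small enough. Then $\psi_0$ and $\psi_1$ are monotone on $D$ in the first case, and by (13) convex on $D$ in the other two. Furthermore

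$$\psi_0=\Psi+\varepsilon\quad\text{for }|t|\le\tfrac13,\qquad\psi_1=\Psi\quad\text{for }|t|\ge\tfrac23.\tag{14}$$

*The densities.* Let $\Gamma(a)=a+1+\sup_D|\Psi|$ for $\mathcal F_I$ and $\mathcal F_C$, and let $\Gamma(a)=e^{-a}$ for $\mathcal F_{lc}$. Put

$$f_j=\Gamma(\psi_j)\,1_D/N_j,\qquad N_j=\int_D\Gamma(\psi_j).$$

These densities belong to $\mathcal F$. On $D$ they are bounded above and away from zero, uniformly in $\sigma$. Choose $r_0\le\rho/3$ so that the balls of radius $r_0$ around the three points lie in $D$. By (14),

$$f_0\in\mathcal F(x;p,L,r),\qquad f_1\in\mathcal F(x^-;p,L,r)\cap\mathcal F(x^+;p,L,r)$$

for $r\le r_0$ and $L\ge L_0$, where $L_0$ does not depend on $\sigma$.

The difference $\psi_0-\psi_1$ lies in $[0,\varepsilon]$ and vanishes for $|z|\ge2\sigma$. Hence

$$|N_0-N_1|\le C\varepsilon\sigma^{d-1},\qquad\mathrm{KL}(f_0,f_1)\le C\varepsilon^2\sigma^{d-1}\le C_0\sigma^{d+3}.$$

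*The conflict.* We have $f_0(x)=\Gamma(\varepsilon)/N_0$ and $f_1(x^\pm)=\Gamma(0)/N_1$. Since $d\ge2$, the difference of the normalizing constants is $o(\varepsilon)$ as $\sigma\to0$. So there is $c_0>0$ such that, for small $\sigma$,

$$f_0(x)-f_1(x^\pm)\ge2c_0\varepsilon\ \text{ for }\mathcal F_I\text{ and }\mathcal F_C,\qquad f_0(x)-f_1(x^\pm)\le-2c_0\varepsilon\ \text{ for }\mathcal F_{lc}.$$

A monotone or convex function satisfies $\tilde f(x)\le\max\{\tilde f(x^-),\tilde f(x^+)\}$. A log-concave function satisfies $\tilde f(x)\ge\min\{\tilde f(x^-),\tilde f(x^+)\}$. For every sample, therefore, at least one of

$$|\tilde f(x)-f_0(x)|,\qquad|\tilde f(x^-)-f_1(x^-)|,\qquad|\tilde f(x^+)-f_1(x^+)|$$

is at least $c_0\varepsilon$. Apply (12) with $\mathcal A=\{|\tilde f(x)-f_0(x)|\ge c_0\varepsilon\}$. The three error probabilities, taken under $f_0$, $f_1$ and $f_1$, add up to at least $\frac12\exp(-C_0n\sigma^{d+3})$. The choice $\sigma=(s/(C_0n))^{1/(d+3)}$ proves the theorem. $\square$

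The loss cannot be confined to a few exceptional points.

**Corollary 3** *Let $d\ge2$, $p\ge2$, and let $\tilde f_n$ be any sequence of proper estimators. Let $G$ be the set of all $x\in A$ such that*

$$\sup_{f\in\mathcal F(x;p,L,r)}\mathbb E_f|\tilde f_n(x)-f(x)|=o\big(n^{-2/(d+3)}\big)$$

*for all $L$ and $r$ for which the class is defined and nonempty. Then $G$ has inner Lebesgue measure zero.*

**Proof.** Suppose that $G$ contains a compact set $G'$ of positive measure. Translation is continuous in $L_1$, so $G'\cap(G'+\rho e_1)\cap(G'-\rho e_1)$ is nonempty for small $\rho$. Then $G$ contains a triple $x^-,x,x^+$, which contradicts Theorem 4 with $s=1$. $\square$

For $p>2d/(d-1)$, the unconstrained estimator of Corollary 1 has the displayed property at every $x\in A$. The upper and lower bounds now combine to give the main result.

**Theorem 5** *Let $d\ge1$, $p\ge2$, and let $\mathcal F$ be $\mathcal F_I$, $\mathcal F_C$ or $\mathcal F_{lc}$. There are $r_0,L_0>0$ such that for fixed $r\le r_0$ and $L\ge L_0$, as $n\to\infty$,*

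$$\inf_{\tilde f}\mathcal R_n(\tilde f)\asymp\Big(\frac{\log n}n\Big)^{\frac p{2p+d}},\qquad
\inf_{\tilde f\text{ proper}}\mathcal R_n(\tilde f)\asymp\Big(\frac{\log n}n\Big)^{\min\{\frac p{2p+d},\,\frac2{d+3}\}}.$$

*The two rates differ if and only if $p(d-1)>2d$.*

**Proof.** Both upper bounds follow from Corollary 1.

For the lower bounds let $x=(1/2,\dots,1/2)$ and $h=(\log n/n)^{1/(2p+d)}$. According to the class, let $f_0$ be proportional to $1+\sum_iy_i$, to $1+|y|^2$ or to $\exp(-|y|^2)$. With $b$ as in the proof of Corollary 2, put

$$f_1=f_0+\alpha h^pb\big((\cdot-x)/h\big).$$

The density $f_0$ satisfies its constraint strictly and $p\ge2$. For small $\alpha$ and large $n$, both densities therefore belong to $\mathcal F(x;p,L,r)$, and

$$n\,\mathrm{KL}(f_0,f_1)\le C\alpha^2\log n\le\tfrac12\log n.$$

By (12), any estimator has an error of at least $\alpha h^p/2$ at $x$, under one of the two densities, with probability at least $\frac14n^{-1/2}$. This exceeds $1/n$ for large $n$, so $\mathcal R_n(\tilde f)\ge\alpha h^p/2$ for every $\tilde f$.

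For $d\ge2$ and proper $\tilde f$, Theorem 4 with $\rho=1/4$ and $s=\frac12\log n$ gives in addition $\mathcal R_n(\tilde f)\ge c(\log n/n)^{2/(d+3)}$. For $d=1$ the minimum in the exponent equals $p/(2p+1)$, and nothing more is needed. $\square$

**Remark 2 (Curvature)** In the convex and log-concave cases, one may halve $\varepsilon_0$ in the proof of Theorem 4 and add $\varepsilon t^2/2$ to both $\psi_j$. The argument is unchanged, and the Hessians are then at least $c\varepsilon I$. The lower bound of order $\delta$ for $\mathcal R_n$ thus persists among densities with curvature at least $c\delta$. By Theorems 2 and 3, the kernel rate is retained when the curvature is at least $C\delta$. So $\delta$ is also the order of the curvature at which the price disappears.

**Remark 3 (Weaker requirements)** The proof of Theorem 4 does not use that $\tilde f$ integrates to one, and it uses the shape of $\tilde f$ only at three collinear points. For a log-concave truth it therefore applies to every estimator with convex upper level sets. By (14), the least favourable densities are real analytic near the points concerned.

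**Remark 4 (Expected error)** The exponents in Theorem 5 also govern the maximal expected absolute error. The lower bounds hold without logarithms, on taking $s=1$ and $h=n^{-1/(2p+d)}$. The upper bounds of Corollary 1 hold in expectation, because monotone and convex densities are at most $Cr^{-d}$ at $x$. In the log-concave case one replaces $\hat f_{lc}$ by a fixed log-concave density whenever its supremum exceeds $n$. For this loss the bounds differ by a power of $\log n$, which is not determined here.
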